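# How Much Trainability Does the Structure Matrix Certify? An Exact Threshold and Nearly Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent account of deep network training rests on the extreme eigenvalues of the *structure matrix*, the Gram matrix of a single sample's Jacobian. We determine what such eigenvalue bounds can guarantee. Suppose that all eigenvalues lie in $[\lambda,\Lambda]$, the Jacobians are $\beta$-Lipschitz, and the goal is excess risk $\varepsilon R$ over the best parameter of norm at most $R$. No query is needed if $\varepsilon\ge\sqrt\Lambda$. If $\varepsilon<\sqrt{\Lambda-\lambda}$ and $\beta R$ exceeds a constant, every randomized algorithm needs exponentially many queries in the dimension. For every fixed $\varepsilon$ strictly between these values, the complexity in high dimension is $(\beta R)^{1-o(1)}$. The lower bounds hold for two samples that can be fitted exactly, however close $\Lambda/\lambda$ is to one. The main construction is a zero-chain whose gradient norm is almost constant. It also shows that gradient descent remains nearly optimal for finding stationary points when the Lipschitz constant barely exceeds the target gradient norm.

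**Keywords:** non-convex optimization; oracle complexity; structure matrix; gradient energy; trainability

## 1 Introduction

Gradient methods fit deep neural networks (DNNs) more reliably than worst-case theory predicts. An explanation has to name a property of the model that makes training easy. Two kinds of property have been proposed:

1. The first concerns the whole dataset. If the neural tangent kernel stays positive definite and the Jacobian changes little, gradient methods converge to zero loss [3–5].
2. The second concerns one sample at a time. Qi [1, 2] bounds the risk from above and below by the gradient energy, rescaled by the extreme eigenvalues of the structure matrix. On this account, stochastic gradient descent (SGD) reduces the gradient energy, while the architecture keeps the two eigenvalues close together.

The second condition is attractive because it says nothing about interactions between samples. However, the SGD guarantee in [1, Theorem 11] stops at a noise floor. It leaves open whether a better analysis or algorithm could turn good per-sample conditioning into small risk.

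We treat the eigenvalue bounds as the definition of a problem class and study its oracle complexity. The usual hard functions are unsuitable here, because their gradient norms vary by a factor that grows with the number of queries [6].

**Contributions.**

- We construct zero-chains of length $T$ with gradient norm in $[1-\delta,1+\delta]$ everywhere and curvature $T^{1+o(1)}$, which is nearly the least possible (Theorem 1).
- We deduce that the lower bound of Carmon et al. [6] for stationary points survives, up to $o(1)$ in the exponent, under an almost minimal Lipschitz bound (Theorem 2).
- We show that $\sqrt{\Lambda-\lambda}\,R$ is the exact threshold for dimension-free training. Above it, a variant of SGD uses $O(1+\beta R)$ queries (Theorem 4). Below it, exponentially many are necessary (Theorem 5).
- We show that beating the trivial excess-risk bound $\sqrt\Lambda R$ by any fixed factor already costs $(\beta R)^{1-o(1)}$ queries (Theorem 6).

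**Organization.** Section 2 fixes the setting. Section 3 presents the chains, Section 4 the algorithm, and Section 5 the lower bounds for training. Section 6 concludes. Appendix A contains standard tools, Appendix B discusses related work, and Appendix C contains the proofs.

## 2 Preliminaries

### 2.1 Notation

- Vector norms are Euclidean. Matrices and higher derivatives carry the operator norm.
- $Z$ is a uniform draw from a finite dataset. On sample $z$, the model is a differentiable map $f_z:\mathbb R^m\to\mathbb R^d$ of the parameter $\theta$, with Jacobian $\mathbf J_z(\theta)\in\mathbb R^{m\times d}$.
- The structure matrix is $A_z(\theta)=\mathbf J_z(\theta)^\top\mathbf J_z(\theta)$. For $d=1$ it equals $\|\nabla f_z(\theta)\|^2$.
- We fix $0<\lambda<\Lambda$ and write $\Delta=\Lambda-\lambda$.

### 2.2 Problem Class

**Definition 1 (Composite problem).** An instance consists of a dataset and a model such that every $\mathbf J_z$ is $\beta$-Lipschitz and
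$$\lambda I\preceq A_z(\theta)\preceq\Lambda I\qquad\text{for all }z,\theta .$$
Its risk has one of the forms
$$G(\theta)=\mathbb E\,\ell_Z(f_Z(\theta))\qquad\text{or}\qquad G(\theta)=\big(\mathbb E\|f_Z(\theta)-Y_Z\|^2\big)^{1/2},$$
where the losses $\ell_z$ are convex and 1-Lipschitz, and the $Y_z$ are labels.

**Definition 2 (Query complexity).** An algorithm knows the losses, the labels and $\lambda,\Lambda,\beta,R$. A query at any $\theta\in\mathbb R^m$ returns $f_z(\theta)$ and $\mathbf J_z(\theta)$ for all $z$. Let $Q_m(\varepsilon)$ be the least number of queries with which a randomized algorithm can, on every instance, output $\hat\theta\in\mathbb R^m$ satisfying
$$\mathbb E\,G(\hat\theta)-\min_{\|\theta\|\le R}G(\theta)\le\varepsilon R .$$

All results hold for each form of risk separately. Rescaling parameters and outputs by $R$ shows that $Q_m$ depends on $\beta$ and $R$ only through $\beta R$.

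## 3 Chains with Nearly Constant Gradient Norm

### 3.1 Definition and Existence

Give each coordinate of $\mathbb R^N$ a *level* in $\{1,\dots,T\}$. Write $x_{\le k}$ and $x_{>k}$ for the projections onto the coordinates of the indicated levels. One coordinate of level $T$ is called the *key* and is denoted by $y$.

**Definition 3 (Chain).** A function $\varphi:\mathbb R^N\to\mathbb R$ is a chain of length $T$ and tolerance $\tau_0$ if, for every $k\ge0$,
$$\varphi(x)=\varphi(x_{\le k+1})\qquad\text{whenever }\|x_{>k}\|_\infty<\tau_0 .$$

This is a block version of the robust zero-chains of [6]. A query supported on the first $k$ levels reveals nothing beyond level $k+1$.

**Theorem 1.** For all $\delta,\gamma\in(0,1)$ there is a constant $C$ with the following property. For every $T\ge2$ there is a smooth chain $\varphi$ of length $T$, dimension $N\le CT$ and tolerance $T^{-1/2-1/\gamma}/C$ such that, at every point,

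1. $1-\delta\le\|\nabla\varphi(x)\|\le1+\delta$;
2. $|\varphi(x)-y|\le\delta$ and $|\langle x,\nabla\varphi(x)\rangle-y|\le\delta$;
3. $\|\nabla^2\varphi(x)\|\le CT^{1/\gamma}$.

Appendix C.1 gives the proof.

The curvature must be at least of order $T$. If it is at most $\beta$, gradient ascent from the origin gains at least $(1-\delta)^2/(2\beta)$ per step. It keeps $y=0$ for $T-1$ steps, during which it can gain at most $2\delta$.

The construction starts from a *pointer*, a chain whose gradient norm is controlled only up to a large constant factor. The pointer receives a small share of the squared gradient norm. It indicates which of $b$ groups of levels a query has reached.

When the indication is clear, the gradient on unreached coordinates is rotated into a shorter copy of the construction for that group. Otherwise the search restarts at a finer scale. Each restart leaves the pointer's share on coordinates already reached, so a bounded number of restarts suffices.

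### 3.2 Consequence for Stationary Points

**Theorem 2.** Fix $\delta,\gamma\in(0,1)$. For all large $\beta$ and all $m\ge\beta^3$, there is a distribution over functions $G:\mathbb R^m\to[0,\infty)$ with the following properties.

1. Every $G$ is $(1+\delta)$-Lipschitz, has a $\beta$-Lipschitz gradient, and satisfies $G(0)\le2$.
2. Every randomized algorithm making at most $\beta^\gamma$ value and gradient queries outputs a point with $\|\nabla G\|<1-\delta$ with probability at most $\delta$.

Appendix C.2 gives the proof.

Gradient descent reaches any fixed gradient norm on this class in $O(\beta)$ steps. This is the quadratic case of the gradient-energy rate in [1, Theorem 8]. Thus lowering the gradient norm by one percent of the Lipschitz bound is, in the exponent of $\beta$, as hard as lowering it by ninety-nine percent.

## 4 SGD with Averaged Ascent

### 4.1 Definitions

For both forms of risk there are vectors $p_z(\theta)$ such that
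$$\mathbb E\|p_Z(\theta)\|^2\le1,\qquad G(\theta')\ge G(\theta)+\mathbb E\langle p_Z(\theta),f_Z(\theta')-f_Z(\theta)\rangle .\tag{1}$$
For the first form, take a subgradient of $\ell_z$. For the second, take $(f_z(\theta)-Y_z)/G(\theta)$, or zero if $G(\theta)=0$.

**Definition 4 (SGD with averaged ascent).** Fix integers $K,B\ge1$. Put $t=R/\sqrt\Delta$, $\alpha=R/\sqrt{\Lambda K}$ and $\theta_0=0$. For $k=0,\dots,K-1$:

1. Draw $z$ and let $p=p_z(\theta_k)$. If $p=0$, set $g_k=0$ and skip step 2.
2. Let $h=\langle p/\|p\|,f_z\rangle$. From $w_0=\theta_k$, take $B$ ascent steps $w_{j+1}=w_j+\frac tB\nabla h(w_j)$. Set $g_k=\|p\|(w_B-w_0)/t$.
3. Let $\theta_{k+1}$ be the projection of $\theta_k-\alpha g_k$ onto $\{\|\theta\|\le R\}$.

Output $\hat\theta=\theta_k$, $0\le k<K$, with probability proportional to $(1+\alpha/t)^{-k}$.

The method makes at most $KB$ queries. For the first form of risk, each query involves only one sample. Averaging gradients along an ascent path has been used in sharpness-aware training [13, 14].

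### 4.2 Convergence Analysis

**Lemma 3.** Suppose $\lambda\le\|\nabla h\|^2\le\Lambda$ and $\nabla h$ is $\beta$-Lipschitz. Run the ascent above from $\theta$, and put $v=(w_B-\theta)/t$. Then $\|v\|^2\le\Lambda$ and, for every $\theta'$,
$$h(\theta')\ge h(\theta)+\langle v,\theta'-\theta\rangle-\frac{\|\theta'-\theta\|^2}{2t}-\frac{t\Delta}2-\frac{\Lambda\beta^2t^3}{6B^2}.$$

**Theorem 4.** On every instance,
$$\mathbb E\,G(\hat\theta)-\min_{\|\theta\|\le R}G(\theta)\le R\left(\sqrt\Delta+\sqrt{\frac\Lambda K}+\frac{\Lambda(\beta R)^2}{6\Delta^{3/2}B^2}\right).$$
In particular, for every $\zeta>0$,
$$Q_m(\sqrt\Delta+\zeta)\le\left\lceil\frac{4\Lambda}{\zeta^2}\right\rceil\left\lceil\beta R\sqrt{\frac{\Lambda}{3\zeta\Delta^{3/2}}}\right\rceil .$$

Both statements are proved in Appendix C.3. The guarantee is global and does not depend on $m$, $d$ or the number of samples. It requires neither interpolation nor a nonsingular kernel on the dataset.

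## 5 Lower Bounds for the Composite Problem

### 5.1 Complexity Analysis

Both lower bounds use two samples, scalar outputs, and either the mean absolute error or the root-mean-square error. In every hard instance, a parameter of norm $R$ has zero risk.

**Theorem 5.** Let $\zeta\in(0,1/3)$, $m\ge2$ and $\beta R\ge\sqrt\Delta/\zeta$. Then
$$Q_m\big((1-3\zeta)\sqrt\Delta\big)\ge\zeta e^{\zeta(m-1)/2}-1 .$$

**Theorem 6.** Fix $\lambda<\Lambda$, $\varepsilon<\sqrt\Lambda$ and $\gamma\in(0,1)$. For all large $\beta R$ and all $m\ge(\beta R)^3$,
$$Q_m(\varepsilon)\ge(\beta R)^\gamma .$$

The proofs are in Appendices C.4 and C.5. Since $G$ is $\sqrt\Lambda$-Lipschitz, the origin has excess risk at most $\sqrt\Lambda R$. Together with Theorem 4, this gives the following classification.

**Corollary 7.** For fixed $\lambda,\Lambda,\varepsilon$:

| Accuracy | $Q_m(\varepsilon)$ | Range |
|---|---|---|
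| $\varepsilon\ge\sqrt\Lambda$ | $0$ | always |
| $\sqrt{\Lambda-\lambda}<\varepsilon<\sqrt\Lambda$ | $(\beta R)^{1-o(1)}$ | $\beta R\to\infty$, $m\ge(\beta R)^3$ |
| $0<\varepsilon<\sqrt{\Lambda-\lambda}$ | $e^{\Omega(m)}$ | $\beta R$ above a constant |

### 5.2 Implications for DNN Trainability

Let $\kappa=\Lambda/\lambda$. Corollary 7 says that per-sample conditioning improves the trivial guarantee by exactly the factor $\sqrt{1-1/\kappa}$. This factor is about $0.71$ for $\kappa=2$ and about $0.1$ for $\kappa=1.01$.

The model capacity risk of [1] is zero on the hard instances, because both samples can be fitted simultaneously. The two-sided bounds of [1, Corollary 16] also hold. For the squared loss $\mathcal L_z=\frac12\|f_z-Y_z\|^2$ and the root-mean-square risk $G$, they read
$$\lambda G^2\le\mathbb E\|\nabla\mathcal L_Z\|^2\le\Lambda G^2 .$$
The obstacle is therefore the reduction of the gradient energy itself. Under these assumptions, no efficient algorithm can remove its floor.

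**Scope and limitations.** The hard models are constructed functions, and we make no hardness claim for a standard architecture. The eigenvalue bounds are assumed everywhere, although Theorem 4 uses them only on the ball of radius $R(1+\sqrt{\Lambda/\Delta})$. The constants in Theorems 1, 2 and 6 grow rapidly as the gradient norm is constrained more tightly or as $\gamma\to1$.

## 6 Conclusion

Eigenvalue bounds on the structure matrix yield a global training guarantee down to excess risk $\sqrt{\Lambda-\lambda}\,R$, and no further without exponential cost. Throughout the nontrivial range above this threshold, the cost is nearly linear in the curvature of the model. It remains open whether the $o(1)$ in the exponent can be removed, and what the optimal dependence on $\varepsilon-\sqrt\Delta$ is.

## References

1. B. Qi. Generalized convexity and smoothness via conjugate duality, with applications to deep network training. arXiv:2608.09523, 2026.
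2. B. Qi. Conjugate learning theory: uncovering the mechanisms of trainability and generalization in deep neural networks. arXiv:2602.16177, 2026.
3. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
4. C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
5. C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
6. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
7. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
8. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
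9. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
10. F. John. Rotation and strain. *Comm. Pure Appl. Math.* 14, 1961.
11. J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
12. R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. *J. Comput. Syst. Sci.* 20, 1980.
13. H. Kim et al. Exploring the effect of multi-step ascent in sharpness-aware minimization. Preprint, 2023.
14. G. Mordido, P. Malviya, A. Baratin, S. Chandar. Lookbehind-SAM: $k$ steps back, 1 step forward. ICML, 2024.
15. L. Caffarelli, M. Crandall. Distance functions and almost global solutions of eikonal equations. *Comm. PDE* 35, 2010.
16. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.
17. G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
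18. J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

## Appendix A. Supporting Lemmas

### A.1 Cutoffs and Slow Angles

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $|\chi'|\le2$. For $\xi\in(0,1)$, put
$$\vartheta_\xi(r)=\tfrac\pi2\,\chi\big(\tfrac\xi4\ln\max\{r,1\}\big),\qquad M_\xi=e^{8/\xi}.$$
This function is smooth, equals $\pi/2$ on $[0,1]$, vanishes on $[M_\xi,\infty)$, and satisfies $r|\vartheta_\xi'(r)|\le\xi$. Rotating by such an angle is John's logarithmic spiral [10].

### A.2 Random Rotations

**Lemma 8** ([9, Lemma 2.2]). If $u$ is uniform on the unit sphere of $\mathbb R^k$, $v$ is a unit vector and $s\in[0,1)$, then $\Pr(\langle u,v\rangle\ge s)\le e^{-ks^2/2}$.

The next lemma is the standard argument of [6, 8].

**Lemma 9.** Let $\varphi$ be a smooth chain of length $T$ and tolerance $\tau_0<M$. Let $U\in\mathbb R^{m'\times N}$ be uniformly random with orthonormal columns, and let $u$ be its key column. Suppose a query at $w$ returns the value and gradient of $\varphi(U^\top w)$ if $\|w\|\le M$, and nothing otherwise. After at most $T-1$ queries, the output $\hat w$ of any randomized algorithm satisfies
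$$\|\hat w\|>M\quad\text{or}\quad|\langle u,\hat w\rangle|<\tau_0,$$
except with probability at most $2NT\exp\big(-(m'-N)\tau_0^2/(2M^2)\big)$.

*Proof.* Fix the random seed, pad the run to $T-1$ queries, and treat the output as query $T$. In an auxiliary run, answer query $j$ using $\varphi((U^\top w)_{\le j})$.

The query $w_j$ then depends only on the columns of level less than $j$. Given these, every other column is uniform on the unit sphere of a subspace of dimension at least $m'-N$. By Lemma 8 and a union bound, except with the stated probability,
$$\|(U^\top w_j)_{>j-1}\|_\infty<\tau_0\quad\text{for all }j\le T\text{ with }\|w_j\|\le M .$$
On this event, Definition 3 shows inductively that the true and auxiliary runs coincide. The case $j=T$ is the claim. ∎

## Appendix B. Related Work

### B.1 Tangent Kernels and Trainability

The structure matrix is a diagonal block of the tangent kernel [3]. The case $\Delta=0$ is classical: a differentiable function on $\mathbb R^m$ with constant gradient norm is affine (see [15]). Liu, Zhu and Belkin [4] use this fact to identify constant kernels with linear models. Lemma 3 adapts the underlying idea, which compares a gradient line with the Lipschitz bound.

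Linear convergence results such as [5] assume a growth or Polyak–Łojasiewicz condition on the full risk. Definition 1 implies such a condition only for each sample's squared loss.

### B.2 Lower Bounds for Gradient Methods

Carmon et al. [6] prove that gradient descent is optimal for finding stationary points of smooth functions. Their chain of length $T$ has gradients of order $\sqrt T$ times the target norm. Theorem 2 reduces this ratio to any constant above one, at the cost of $o(1)$ in the exponent. Lower bounds are also known under the Polyak–Łojasiewicz condition [16], and for non-smooth Lipschitz objectives with other notions of stationarity [17, 18]. We know of no earlier bound for the class in Definition 1.

Theorem 5 uses the classical hidden-bump argument [7]. The proof of Theorem 1 borrows two general ideas: corrections at well-separated scales, as in Nash's embedding theorem [11], and search with a bounded number of wrong answers [12].

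## Appendix C. Deferred Proofs

### C.1 Proof of Theorem 1

We construct a pointer and use it to build a switch. Nesting switches gives an approximate chain, which we then make exact.

#### Step 1: the pointer

**Lemma 10.** For every $\eta\in(0,1)$ there are $C>0$ and $\nu\in(0,1)$ such that, for every $b\ge2$, some smooth $W:\mathbb R^b\to\mathbb R$ satisfies:

1. $|W|\le Cb^{1+\eta}$, and $\partial_kW(c)=0$ whenever $|c_k|>Cb^{1/2+\eta}$.
2. The first three derivatives of $W$ have norm at most one.
3. If $1\le k\le b$ and $|c_i|<1/2$ for all $i\ge k$, then $W(c)=W(c_1,\dots,c_k,0,\dots,0)$ and $\|\nabla W(c)\|^2\ge\nu$.

*Proof.* Constants in this proof depend only on $\eta$. Let $\mu=32^{1/(2\eta)}>2$ and $\varsigma(s)=\int_0^s\chi(r/2)\,dr$, so that $|\varsigma|\le4$ and $0\le\varsigma'\le1$. Define
$$S(p,q)=\varsigma(p+q)\,\chi\Big(\frac p{16\mu}\Big)\chi\Big(\frac q{16\mu^2}\Big).$$
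Then $S=p+q$ on $[-1,1]^2$, and
$$-\tfrac1{2\mu}\le S_p\le1+\tfrac1{2\mu},\qquad-\tfrac1{2\mu^2}\le S_q\le1+\tfrac1{2\mu^2}.\tag{2}$$
For an integer $J\ge1$ chosen below, set $\Sigma=\sum_{j=0}^J\mu^{-2j}\in[1,4/3]$ and
$$\Phi(c,y)=y+\frac1\Sigma\sum_{j=0}^J32^j\,S\Big(\frac c{(32\mu)^j},\frac{-y}{(32\mu^2)^j}\Big).$$

Let $\mathcal B_j=\{|c|\le(32\mu)^j,\ |y|\le(32\mu^2)^j\}$. Summand $j$ equals $\mu^{-j}c-\mu^{-2j}y$ on $\mathcal B_j$ and vanishes outside $\mathcal B_{j+1}$. There are three regions.

- On $\mathcal B_0$, we have $\Phi=\Sigma'c$ for a constant $\Sigma'\in[1,2]$.
- On $\mathcal B_j\setminus\mathcal B_{j-1}$ with $1\le j\le J$, the summands below $j-1$ vanish and those from $j$ onward are linear. By (2), summand $j-1$ cancels at most half of each partial derivative of summand $j$. Hence $\Phi_c\asymp\mu^{-j}$ and $1-\Phi_y\asymp\mu^{-2j}$, with $1-\Phi_y\le3/2$. The second and third derivatives are $O(\mu^{-2j})$.
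- Outside $\mathcal B_J$, only summand $J$ remains. There $\Phi_c^2$, $|1-\Phi_y|$, and the second and third derivatives are all $O(\mu^{-2J})$.

Thus there are constants $C_0,C_1$ such that, with $\varrho=C_1\mu^{-2J}$, everywhere
$$\frac{\Phi_c^2}{C_0}-\varrho\le1-\Phi_y^2\le C_0\Phi_c^2+\varrho,\tag{3}$$
$$\|D^2\Phi\|+\|D^3\Phi\|\le C_0(1-|\Phi_y|)+\varrho .\tag{4}$$
Take the least $J\ge1$ with $\varrho\le1/(4b)$. Then $\mu^J=O(\sqrt b)$ and $32^J=O(b^\eta)$.

Define $y_{b+1}=0$ and $y_k=\Phi(c_k,y_{k+1})$. Below, derivatives of $\Phi$ at step $k$ are evaluated at $(c_k,y_{k+1})$. Let $P_k$ be the product of $|\Phi_y|$ over steps $1,\dots,k-1$. By (3), $P_k^2\le(1+\varrho)^b\le4/3$. The chain rule and telescoping give
$$\|\nabla y_1\|^2=\sum_kP_k^2\Phi_c^2,\qquad\sum_kP_k^2(1-\Phi_y^2)=1-P_{b+1}^2 .$$
So (3) yields $\|\nabla y_1\|^2\le2C_0$, and also $\|\nabla y_1\|^2\ge2/(3C_0)$ if $P_{b+1}=0$. The same upper bound holds for every $y_k$.

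For $r=2$ and then $r=3$, the chain rule, (4) and the bounds on lower derivatives give
$$\|D^ry_k\|\le|\Phi_y|\,\|D^ry_{k+1}\|+C\big(C_0(1-|\Phi_y|)+\varrho\big).$$
Unroll this recursion and use $\sum_kP_k(1-|\Phi_y|)=1-P_{b+1}\le1$. This shows $\|D^ry_1\|=O(1)$, and likewise for every $y_k$.

Let $W$ be $y_1$ divided by a large constant, so that item 2 holds. Item 1 follows from $|\Phi-y|=O(32^J)$ and from $\Phi=y$ outside $\mathcal B_{J+1}$. Under the hypothesis of item 3, downward induction gives $y_i=\Sigma'c_i\in(-1,1)$ for all $i\ge k$. Hence $W$ ignores the coordinates after $k$, and $P_{b+1}=0$. ∎

#### Step 2: the switch

For the rest of Appendix C.1, $O(\cdot)$ hides only absolute constants. Constants named $C$ may depend on the fixed parameters, but never on $b$.

**Lemma 11.** Let $\eta,\nu$ be as in Lemma 10, and let $0<\xi\le\sigma<1/8$. There are $C$ and $\tau\in(0,\xi)$ such that, for every $b\ge2$, some smooth $\Gamma(c,a,y)$ on $\mathbb R^b\times\mathbb R^b\times\mathbb R$ has the following properties, where $H=Cb^{1+\eta}$.

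1. $\|\nabla^2\Gamma\|\le C$ and $|\Gamma-y|\le H$. Moreover, $\Gamma=y$ when $|y|\ge H$.
2. At each point, the $c_k$ with $\Gamma_{c_k}\ne0$ form a vector of norm at most $H$. At most one $\Gamma_{a_l}$ is nonzero, and then $|a_l|\le1$.
3. If $|y|>\xi$, then $\nabla_a\Gamma=0$ and $\|\nabla\Gamma\|^2=1+O(\sigma)$. If $|y|\le\xi$, then $\|\nabla\Gamma\|^2=1+O(\xi)$.
4. Suppose $c_l=\dots=c_b=0$ and $|a_l|,|y|\le\tau$. Then $\Gamma_{a_i}=0$ for $i>l$, and for some $\vartheta\in[0,\pi/2]$,
$$\|\nabla_{c_{\ge l}}\Gamma\|=O(\xi),\quad|\Gamma_{a_l}|\le\sin\vartheta+O(\xi),\quad|\Gamma_y|\le\sqrt{1-\nu\sigma}\,\cos\vartheta+O(\xi).$$

*Proof.* Put $s(c)=(1-\sigma\|\nabla W(c)\|^2)^{1/2}$ and $H_0=2+\sup|W|/\sqrt\sigma$. Define
$$\Xi(c,y)=y+\sqrt\sigma\,\chi(2y/H_0)\,W(c)+y\chi(y)\,(s(c)-1).$$
By Lemma 10(2), $s-1$ and its first two derivatives are $O(\sigma)$. Therefore
$$\Xi_y=1+O(\sigma),\qquad\|\nabla_c\Xi\|=O(\sqrt\sigma),\qquad\|\nabla^2\Xi\|=O(1).\tag{5}$$
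For $|y|\le1$ we have $\Xi=\sqrt\sigma W+ys$. In particular, $\|\nabla\Xi\|=1$ exactly when evaluated on $\{y=0\}$.

For $1\le l\le b$, define
$$\Xi_l=\sqrt\sigma\,W(c_1,\dots,c_{l-1},0,\dots,0),\qquad s_l=(1-\|\nabla\Xi_l\|^2)^{1/2},$$
$$\rho_l=\|(c_l,\dots,c_b,a_l,y)\|,\qquad\alpha_l=\big(1-\chi(8c_{l-1})\big)\,\vartheta_\xi(M_\xi\rho_l/\xi).$$
The angle $\alpha_l$ is supported in the closed set
$$\mathcal R_l=\{\rho_l\le\xi,\ |c_{l-1}|\ge1/8\}.$$
For $l=1$, omit the factor and the condition involving $c_{l-1}$. These sets are disjoint: on $\mathcal R_l$ we have $|c_{i-1}|\le\xi<1/8$ for all $i>l$. Set
$$\Gamma=\Xi+\sum_{l=1}^b\Big[(\cos\alpha_l-1)(\Xi-\Xi_l)+s_la_l\sin\alpha_l\Big].$$
On $\mathcal R_l$ we have $|\Xi-\Xi_l|+|a_l|=O(\rho_l)$ and $\rho_l\|\nabla\alpha_l\|=O(\xi)$. Hence
$$\nabla\Gamma=\nabla\Xi_l+\cos\alpha_l\,(\nabla\Xi-\nabla\Xi_l)+s_l\sin\alpha_l\,e_{a_l}+O(\xi),\tag{6}$$
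where $e_{a_l}$ is a coordinate vector. Outside these sets, $\Gamma=\Xi$.

*Items 1 and 2.* The first two derivatives of $\alpha_l$ are bounded in terms of $\xi$ alone, and those of $s_l$ are $O(1)$. Disjointness then gives the Hessian bound and the claim about $a$. Also, $\Gamma=y$ for $|y|\ge H_0$, and $|\Gamma-y|=O(H_0)$. By Lemma 10(1), $\Gamma$ is locally independent of $c_k$ when $|c_k|>\max\{1,Cb^{1/2+\eta}\}$. The other $c_k$ have total norm at most $Cb^{1+\eta}$.

*Item 3.* Outside the sets $\mathcal R_l$, use (5) and $\|\nabla\Xi(c,0)\|=1$. This covers all points with $|y|>\xi$.

On $\mathcal R_l$, the vector $\nabla\Xi$ is within $O(\xi)$ of its value at $c_{\ge l}=0$, $y=0$. That value is a unit vector whose $c_{<l}$-part is $\nabla\Xi_l$. So, up to $O(\xi)$, the vector $\nabla\Xi-\nabla\Xi_l$ has length $s_l$ and lies in the coordinates $(c_{\ge l},y)$. Now (6) gives
$$\|\nabla\Gamma\|^2=\|\nabla\Xi_l\|^2+s_l^2\cos^2\alpha_l+s_l^2\sin^2\alpha_l+O(\xi)=1+O(\xi).$$

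*Item 4.* Take $\tau=\xi/(2M_\xi)$, so that $\rho_l<\xi/M_\xi$. The point lies in no $\mathcal R_i$ with $i>l$, because $c_{i-1}=0$. If $l=1$ or $|c_{l-1}|\ge1/4$, then $\alpha_l=\pi/2$, and (6) gives the claim with $\vartheta=\pi/2$.

Otherwise Lemma 10(3) applies with $k=l-1$. Then $\Xi$ is locally independent of $c_{\ge l}$, and $\Xi_y=s\le\sqrt{1-\nu\sigma}$. If the point lies in some $\mathcal R_i$ with $i\le l$, use (6) with $\vartheta=\alpha_i$. If it lies in none, take $\vartheta=0$. ∎

#### Step 3: nesting

A *lock* of length $T$ is a smooth function $F$, with levels and a key $y$ as in Section 3.1, such that:

- $|F-y|\le1$ everywhere, and $F=y$ when $|y|\ge1$;
- at each point, the non-key coordinates with a nonzero partial derivative form a vector of norm at most one.

Its *curvature* is $\sup\|\nabla^2F\|$. Its *distortion* and *leak* are
$$\operatorname{dis}F=\sup_x\big|\|\nabla F(x)\|^2-1\big|,\qquad\operatorname{leak}F=\sup_{0\le k<T}\ \sup_{x_{>k}=0}\|(\nabla F(x))_{>k+1}\|^2 .$$
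These last two quantities are unchanged by the rescaling $F\mapsto rF(\cdot/r)$.

**Lemma 12.** For all $\epsilon,\gamma\in(0,1)$ there are $n$ and $C$ with the following property. For every $b\ge2$ there is a lock of length $T=b^n$ with dimension at most $CT$, curvature at most $CT^{1/\gamma}$, and distortion and leak at most $\epsilon^2$.

*Proof.* We first combine a lock $F_1$ of length $L$ with a lock $F_2$ of length $bL$. Assume that their distortions and leaks are at most two.

Take $b$ disjoint copies $x^1,\dots,x^b$ of the variables of $F_1$, and shift the levels of $x^l$ by $(l-1)L$. Take one copy $x'$ of the variables of $F_2$, whose key $y$ is the new key. Add coordinates $c_l$ of level $lL$. With $r=\tau/2$, put
$$\hat a_l=rF_1(x^l/r),\qquad\hat y=rF_2(x'/r),\qquad\hat F=\Gamma(c,\hat a,\hat y).$$

*Distortion.* Since the groups of variables are disjoint,
$$\|\nabla\hat F\|^2=\|\nabla_c\Gamma\|^2+\sum_l\Gamma_{a_l}^2\|\nabla\hat a_l\|^2+\Gamma_y^2\|\nabla\hat y\|^2 .$$
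If $|\hat y|>\xi$, then $|y|>r$, so $\hat y=y$ nearby. Also $\nabla_a\Gamma=0$. Thus $\|\nabla\hat F\|^2=\|\nabla\Gamma\|^2=1+O(\sigma)$, with no contribution from the inner distortions. If $|\hat y|\le\xi$, then $\|\nabla\Gamma\|^2=1+O(\xi)$. Hence, for an absolute constant $C_*$,
$$\operatorname{dis}\hat F\le\max\{C_*\sigma,\ \operatorname{dis}F_1,\ \operatorname{dis}F_2\}+C_*\xi .\tag{7}$$

*Leak.* Suppose that all coordinates above level $k$ vanish, where $(l-1)L\le k<lL$. Then $c_{\ge l}=0$, and the keys of $x^l$ and $x'$ vanish. So $|\hat a_l|,|\hat y|\le r$, and Lemma 11(4) applies.

The variables $c_i$ and $x^i$ with $i<l$ have level at most $k$. The copies $x^i$ with $i>l$ receive no gradient. The squared gradient norm above level $k+1$ is therefore at most
$$\|\nabla_{c_{\ge l}}\Gamma\|^2+\Gamma_{a_l}^2\operatorname{leak}F_1+\Gamma_y^2\operatorname{leak}F_2 .$$
Using $\sin^2\vartheta+\cos^2\vartheta=1$ and enlarging $C_*$, we obtain
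$$\operatorname{leak}\hat F\le\max\{\operatorname{leak}F_1,\ (1-\nu\sigma)\operatorname{leak}F_2\}+C_*\xi .\tag{8}$$

*Size and curvature.* Let $\beta'\ge1$ bound the curvatures of $F_1$ and $F_2$. The inner map has Jacobian norm at most $\sqrt3$, and the inner Hessians occupy disjoint diagonal blocks. Hence $\|\nabla^2\hat F\|\le C\beta'$.

By Lemma 11(1–2), $\hat F=y$ for $|y|\ge H+1$, and $|\hat F-y|\le H+1$ everywhere. The non-key coordinates with nonzero derivative belong to $c$, to $x'$, and to at most one $x^l$, whose key has size at most two. Their total norm is at most $H+4$. Consequently,
$$F(x)=\hat F\big((H+4)x\big)/(H+4)$$
is a lock of length $bL$. It satisfies (7) and (8) and has curvature at most $Cb^{1+\eta}\beta'$.

*Recursion.* Define locks $F_{i,j}$ of length $b^i$, where $j$ counts the restarts still available. If $i=0$ or $j=0$, let $F_{i,j}(y)=y$. This lock has distortion zero and leak at most one, and its leak is zero when $i=0$. Otherwise combine $F_1=F_{i-1,j}$ with $F_2=F_{i,j-1}$.

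Choose the parameters in the following order:

1. $\eta\in(0,1)$ with $(1+\eta)^2\le1/\gamma$, which fixes $\nu$;
2. $\sigma<1/8$ with $C_*\sigma\le\epsilon^2/2$;
3. an integer $D\ge1$ with $(1-\nu\sigma)^D\le\epsilon^2/2$;
4. an integer $n\ge D/\eta$;
5. $\xi\le\sigma$ with $C_*(n+D)\xi\le\epsilon^2/2$.

None of them depends on $b$. For $i\le n$ and $j\le D$, induction on $i+j$ gives
$$\operatorname{dis}F_{i,j}\le C_*\sigma+C_*(i+j)\xi,\qquad\operatorname{leak}F_{i,j}\le(1-\nu\sigma)^j+C_*(i+j)\xi .$$
Both bounds are at most two, as the combination requires. The same induction bounds the curvature by $(Cb^{1+\eta})^{i+j}$ and the dimension by $3^{i+j}b^i$. Since $(1+\eta)(n+D)\le n/\gamma$, the lock $F_{n,D}$ proves the lemma. ∎

#### Step 4: removing the leak

Take $F$ from Lemma 12, with dimension $N$ and curvature bound $\beta_0=CT^{1/\gamma}\ge1$. Put $r=\epsilon/\beta_0$ and $r_0=r/\sqrt N$. Define $\omega$ by
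$$\omega(0)=\omega'(0)=0,\qquad\omega''(s)=2\big(1-\chi(s/r_0)\big).$$
Then $\omega=0$ on $[-r_0,r_0]$, $(\omega')^2\le4\omega$, and $\sqrt{\omega(s)}\ge|s|-2r_0$.

For $0\le k\le T$, let $\Omega_k(x)$ be $r^{-2}$ times the sum of $\omega(x_i)$ over the coordinates above level $k$. For a coordinate of level $j\ge2$, put $E_i(x)=x_i\chi(\Omega_{j-2}(x))$. For level one, put $E_i=0$. Define
$$\tilde F(x)=F(x-E(x)).$$

Suppose $\|x_{>k}\|_\infty<r_0$. Then no $\Omega_j$ depends on $x_{>k}$, and $\Omega_j=0$ for $j\ge k$. So $x-E(x)$ vanishes above level $k+1$ and depends only on $x_{\le k+1}$. Thus $\tilde F$ is a chain with tolerance $r_0$.

Now fix any $x$, and let $k$ be the least index with $\Omega_k(x)\le2$. Then $\|x_{>k}\|\le\sqrt2\,r+2r\le4r$. Near $x$, the map $E$ depends only on $x_{>k}$ and takes values in the levels above $k+1$. For $j\ge k$, we have $\|\nabla\Omega_j\|=O(1/r)$ and $\|\nabla^2\Omega_j\|\le2/r^2$ at $x$. The product rule gives
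$$\|E\|\le4r,\qquad\|DE\|=O(1),\qquad\|DE[x]\|=O(r),\qquad\|D^2E\|=O(1/r).$$

The point $\bar x=x-E(x)$ is within $4r$ of $x_{\le k}$. Therefore
$$\|(\nabla F(\bar x))_{>k+1}\|\le\epsilon+4r\beta_0=5\epsilon .$$
Since $\nabla\tilde F(x)=(I-DE)^\top\nabla F(\bar x)$, we get
$$\|\nabla\tilde F\|=1+O(\epsilon),\qquad\|\nabla^2\tilde F\|=O(\beta_0/\epsilon).$$
The lock conditions give $\tilde F(x)=y+O(1)$ and
$$\langle x,\nabla\tilde F(x)\rangle=\langle\bar x,\nabla F(\bar x)\rangle+O(r)=y+O(1).$$

Let $\epsilon$ be a sufficiently small absolute multiple of $\delta$, and put $\varphi(x)=\epsilon\tilde F(x/\epsilon)$. This chain has tolerance $\epsilon r_0$ and proves Theorem 1 for $T=b^n$. For general $T$, take the least $b\ge2$ with $b^n\ge T$, so that $b^n\le2^nT$. Then merge all levels from $T$ onward. ∎

### C.2 Proof of Theorem 2

It suffices to prove the result for small $\delta$, with $O(\delta)$ in place of $\delta$. Pick $\gamma'\in(\gamma,1)$, and apply Theorem 1 with $\delta$, $\gamma'$ and $T=\lfloor\beta^\gamma\rfloor+1$. As $\beta\to\infty$,
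$$\|\nabla^2\varphi\|=o(\beta),\qquad N=o(\beta),\qquad\tau_0\to0,\qquad\tau_0^{-2}=O(\beta^{2+\gamma}).\tag{9}$$
For fixed $M$ and $m'\ge\beta^3-1$, the failure probability in Lemma 9 therefore tends to zero.

Take $U$ as in that lemma with $m'=m$, and define
$$h(w)=\chi(\delta\|w\|)\,\varphi(U^\top w),\qquad G(w)=\big(\|w\|^2+1+7\delta-2h(w)\big)^{1/2}.$$
Since $|h|\le\|w\|+\delta$, we have $G^2\ge5\delta$ and $G(0)\le2$. Also $G\nabla G=w-\nabla h$ and $\|\nabla h\|=O(1)$.

If $\|w\|\ge1/\delta$, then $G=\|w\|+O(1)$, so $\|\nabla G\|=1+O(\delta)$. If $\|w\|<1/\delta$, put $x=U^\top w$. Theorem 1 gives
$$G^2\big(1-\|\nabla G\|^2\big)=7\delta+2\big(\langle x,\nabla\varphi\rangle-\varphi\big)+1-\|\nabla\varphi\|^2\in[0,14\delta].$$
So $\|\nabla G\|\le1$ in this region. If also $|\langle u,w\rangle|\le\delta$, then $G\ge1$ and hence $\|\nabla G\|^2\ge1-14\delta$.

The identity $G\nabla^2G=I-\nabla^2h-\nabla G\nabla G^\top$ and (9) give $\|\nabla^2G\|\le\beta$ for large $\beta$. Finally, the oracle of Lemma 9 with $M=2/\delta$ can simulate queries to $G$. With probability tending to one, the output therefore has $\|\nabla G\|\ge1-O(\delta)$. ∎

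### C.3 Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** Put $v_j=\nabla h(w_j)$. The vector $v$ is the average of $v_0,\dots,v_{B-1}$, so $\|v\|^2\le\Lambda$. For $g=\nabla h(w_j+sv_j)$,
$$2\langle g,v_j\rangle=\|g\|^2+\|v_j\|^2-\|g-v_j\|^2\ge\lambda+\|v_j\|^2-\Lambda\beta^2s^2 .$$
Integrate over $s\in[0,t/B]$, sum over $j$, and apply Jensen's inequality:
$$h(w_B)-h(\theta)\ge\frac t2\big(\lambda+\|v\|^2\big)-\frac{\Lambda\beta^2t^3}{6B^2}.$$
On the other hand,
$$h(w_B)-h(\theta')\le\sqrt\Lambda\,\|w_B-\theta'\|\le\frac{t\Lambda}2+\frac{\|tv-(\theta'-\theta)\|^2}{2t}.$$
Subtract the two inequalities and expand the square. ∎

**Proof of Theorem 4.** Let $\theta_*$ minimize $G$ on the ball of radius $R$. Put
$$d_k=\mathbb E\|\theta_k-\theta_*\|^2-R^2,\qquad X_k=\mathbb E\,G(\theta_k)-G(\theta_*),$$
$$A=\frac{R^2}{2t}+\frac{t\Delta}2+\frac{\Lambda\beta^2t^3}{6B^2}.$$
The function $h$ in Definition 4 satisfies the hypotheses of Lemma 3. Multiply its conclusion at $\theta'=\theta_*$ by $\|p\|$, and take expectations. Using (1) and $\mathbb E[\|p\|\mid\theta_k]\le1$, we obtain
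$$\mathbb E\langle g_k,\theta_k-\theta_*\rangle\ge X_k-A-\frac{d_k}{2t},\qquad\mathbb E\|g_k\|^2\le\Lambda .$$
Projection does not increase the distance to $\theta_*$, so
$$d_{k+1}\le(1+\alpha/t)\,d_k-2\alpha\,(X_k-A-\alpha\Lambda/2).$$
Multiply by $\pi_k=(1+\alpha/t)^{-k-1}$ and sum. Since $d_0\le0$, $d_K\ge-R^2$ and the $\pi_k$ decrease,
$$2\alpha\sum_{k<K}\pi_k\,(X_k-A-\alpha\Lambda/2)\le\pi_{K-1}R^2\le\frac{R^2}K\sum_{k<K}\pi_k .$$
The expected excess risk is thus at most $A+\alpha\Lambda/2+R^2/(2\alpha K)$. Substituting $t$ and $\alpha$ gives the first claim. For the second, make each of the two error terms in the first claim at most $\zeta/2$. ∎

### C.4 Proof of Theorem 5

Take $R=1$ and write $\theta=(v,w)\in\mathbb R\times\mathbb R^{m-1}$. For two samples with outputs $f_\pm$ and labels $\pm Y$, both the mean absolute error and the root-mean-square error satisfy
$$G\ge\big|Y-\tfrac12(f_+-f_-)\big| .\tag{10}$$
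Define
$$q(r)=\int_r^\infty\min\Big\{\frac s\zeta,\ 1,\ \frac{(1-\zeta-s)_+}\zeta\Big\}\,ds .$$
Then $q(0)=1-2\zeta$, and $q=0$ on $[1-\zeta,\infty)$. The function $q(\|\cdot\|)$ is 1-Lipschitz. Its gradient is $1/\zeta$-Lipschitz, because $|q''|\le1/\zeta$ almost everywhere and $|q'(r)|/r\le1/\zeta$.

For a uniform unit vector $u$, put
$$f_\pm(\theta)=\sqrt\lambda\,v\pm\sqrt\Delta\,q(\|w-u\|),\qquad Y=(1-2\zeta)\sqrt\Delta .$$
This is a valid instance, and $G(0,u)=0$. If $\|w-u\|>1-\zeta$, the oracle's answer does not depend on $u$, and $G\ge Y$ by (10).

For a fixed $w$, the inequality $\|w-u\|\le1-\zeta$ forces $w\ne0$ and
$$\langle w/\|w\|,u\rangle\ge\sqrt{1-(1-\zeta)^2}\ge\sqrt\zeta .$$
By Lemma 8, this has probability at most $e^{-\zeta(m-1)/2}$.

Suppose an algorithm makes $T$ queries, with $T+1\le\zeta e^{\zeta(m-1)/2}$. Run it with the answers given by $f_\pm=\sqrt\lambda\,v$. With probability at least $1-\zeta$, all its queries and its output miss the ball around $u$. The true run is then identical. Its expected risk is at least
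$$(1-\zeta)(1-2\zeta)\sqrt\Delta>(1-3\zeta)\sqrt\Delta .$$
By averaging, the same holds for some fixed $u$. ∎

### C.5 Proof of Theorem 6

Take $R=1$. Choose $\delta\in(0,1/4)$ so small that $a=\sqrt\Lambda/(1+4\delta)$ satisfies
$$a(1-4\delta)>\max\{\sqrt\lambda,\varepsilon\}.$$
Take $\varphi$ as in (9), and $U$ as in Lemma 9 with $m'=m-1$. For $\theta=(v,w)$, write $\vartheta=\vartheta_\delta(\|\theta\|)$ and define
$$f_\pm(\theta)=a\big(v\cos\vartheta\pm\varphi(U^\top w)\sin\vartheta\big),\qquad Y=a\,\varphi(e_y),$$
where $e_y$ is the key's coordinate vector. The labels $\pm Y$ do not depend on $U$. The unit vector $(0,u)$ has zero risk.

*The instance is valid.* The vector $(\cos\vartheta,\pm\sin\vartheta\,U\nabla\varphi)$ has norm in $[1-\delta,1+\delta]$. The rest of $\nabla f_\pm/a$ comes from differentiating $\vartheta$. It vanishes for $\|\theta\|\le1$, and otherwise has norm at most
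$$\frac\delta{\|\theta\|}\big(|v|+|\varphi(U^\top w)|\big)\le3\delta .$$
Hence $\lambda\le\|\nabla f_\pm\|^2\le\Lambda$ everywhere. The model is linear outside the fixed ball of radius $M_\delta$. Inside that ball, (9) gives $\|\nabla^2f_\pm\|=o(\beta)$.

*The instance is hard.* The oracle of Lemma 9 with $M=M_\delta$ can simulate queries to $f_\pm$. For large $\beta$, after at most $\beta^\gamma$ queries, the output satisfies $\|\hat w\|>M_\delta$ or $|\langle u,\hat w\rangle|\le\delta$ with probability at least $1-\delta$.

In the first case, $\sin\vartheta=0$. In the second, $|\varphi(U^\top\hat w)|\le2\delta$. Since $\varphi(e_y)\ge1-\delta$, inequality (10) gives $G(\hat\theta)\ge a(1-3\delta)$ in both cases. Therefore
$$\mathbb E\,G(\hat\theta)\ge a(1-3\delta)(1-\delta)\ge a(1-4\delta)>\varepsilon .$$
By averaging, the same holds for some fixed $U$. ∎
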